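# A One-Step Proof of a Corrected Continuum Limit Theorem for Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Chong, Hannig, and Estep stated that a class of Markov chains on a growing grid converges uniformly and almost surely to the solution of a partial differential equation, at the rate of the consistency error. We show that the statement is false as printed, because it assumes stability only for the linearized scheme. We prove the claimed rate under the two estimates that their argument uses: consistency at every node and time, at a positive rate, and stability under perturbations of that size. The drift must be continuous, the increments must have an integrable envelope, and the normalizing parameter must be large given the number of nodes. The proof subtracts a martingale from the chain and applies the stability inequality once. We also recover the claimed rate for their one-dimensional sensor network, assuming smooth coefficients, positive diffusion, and a $\mathcal C^3$ solution with values in $[0,1)$.

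**Index Terms.** Continuum limit, Markov chain, martingale, nonlinear stability, wireless sensor network.

## I. Introduction

A large network is expensive to simulate, so it is useful to know when a partial differential equation (PDE) can replace its Markov chain model. Zhang, Chong, Hannig, and Estep [1] study chains on $N$ grid points of the form
$$X_N(k+1)=X_N(k)+F_N\big(X_N(k)/M,\,U(k)\big),\tag{1}$$
where the $U(k)$ are i.i.d. and $M$ is a normalizing parameter. The mean drift of (1) defines a finite difference scheme with time step $dt_N$, consistent with a PDE up to an error $\gamma_N$. Their main result, Theorem 1 of [1], asserts that if $M$ is large enough given $N$, then $X_N/M$ is almost surely (a.s.) within $O(\max\{\gamma_N,dt_N\})$ of the PDE solution.

That theorem cannot be proved as printed. In Section II we give a chain that satisfies all of its hypotheses and whose error exceeds $1$ for every $N\ge2$ and every $M$. The hypotheses bound the response of the scheme to infinitesimal perturbations, while the proof applies this bound to perturbations of size $\gamma_N$. The proof also uses consistency at nodes next to the boundary, where it was not assumed. We therefore take both estimates as hypotheses, in the form in which [1] uses them, with $\gamma_N>0$.

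In Section III we prove the full conclusion under these hypotheses, in one step. After its martingale part is removed, the chain solves the scheme with a residual that vanishes as $M\to\infty$. The sampled PDE solution solves the same scheme with a residual of order $\gamma_N$. Stability then says that the two are close. We also show that, under the printed hypotheses with $\gamma_N>0$, the conclusion holds exactly when it holds for the noiseless scheme. In Section IV we treat the one-dimensional network of [1], for smooth coefficients, positive diffusion, and smooth solutions with values in $[0,1)$.

Earlier proofs take two steps. In [1], Kushner's weak convergence theorem [3] links both the chain and the noiseless scheme to an ordinary differential equation (ODE), and the noiseless scheme is then compared with the PDE. The simplest replacement we know for the first step combines a martingale inequality with Gronwall's lemma, as in Darling and Norris [4] and Warnke [5]. Tschaikowski and Tribastone [6] also pass through an ODE to reach a PDE. Our proof of the main theorem needs no ODE, noiseless sequence, Gronwall lemma, or Lipschitz condition on the drift.

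The ingredients are classical. The martingale decomposition and its concentration bound are used as in [5]. Treating noise as a vanishing perturbation of a deterministic recursion comes from stochastic approximation [7]. The distinction between linearized and nonlinear stability is due to work in numerical analysis [8], [9], and comparison with shifted smooth functions is standard for monotone schemes [10]. The authors of [1] later published a journal treatment [2]. Our statements about hypotheses, and all numbering, refer only to [1].

## II. A Chain That Misses Its Continuum Limit

In this section we show that a consistent scheme with a stable linearization can fail to converge. No noise is needed.

Place $N\ge2$ points at $n\,ds$ in $[0,1]$, where $ds=1/(N+1)$. Set $\delta_N=ds^2$, $dt=\delta_N/M$, $T=7$, and $K=\lfloor T/dt\rfloor$. Let $n'=n+1$ for $n<N$, and let $N'=N-1$. Define
$$\psi(a)=ds+\frac{a^2}{ds+a^2},\qquad F_N(x,U)_n=(-1)^n\,\delta_N\,\psi\Big(\frac{x_{n'}-x_n}{2}\Big),\tag{2}$$
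and start the chain (1) at $X_N(0)=0$.

If $x$ is the vector of grid values of a function with Lipschitz constant $\ell$, then
$$|F_N(x,U)_n|/\delta_N\le(1+\ell^2/4)\,ds\quad\text{for every }n.\tag{3}$$
Thus the scheme is consistent with $\dot z=0$, whose solution is $z=0$. Since $\psi'(0)=0$, the derivative of the drift at this solution vanishes.

Because $\psi$ is even, $X_N(k,n)/M=(-1)^na_k$, where $a_0=0$ and $a_{k+1}=a_k+dt\,\psi(a_k)$. On $[0,\infty)$ we have $0\le\psi'\le ds^{-1/2}$. Hence $\psi(a)\le(1+dt\,ds^{-1/2})\psi(a_k)\le2\psi(a_k)$ on $[a_k,a_{k+1}]$, so the integral of $1/\psi$ over that interval is at least $dt/2$. Summing over $k$ gives
$$3\le\frac{K\,dt}{2}\le\int_0^{a_K}\frac{da}{\psi(a)}\le\int_0^{a_K}\Big(\frac{ds}{ds^2+a^2}+1\Big)da\le\frac\pi2+a_K.$$
Therefore
$$|X_N(K,n)/M|=a_K>1\quad\text{for all }N\ge2,\ M\ge1,\text{ and }n.\tag{4}$$
In Section III-E we check this chain against each hypothesis of [1].

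## III. Continuum Limits of Markov Chains

In this section we state the corrected theorem, prove it, and compare its assumptions with those of [1].

### A. General Setting

Let $v_N(1),\dots,v_N(N)$ be a uniform grid with spacing $ds_N$ in a compact convex domain $\mathcal D$. Consider the chain (1) in $\mathbb R^N$, with $F_N$ measurable and $X_N(0)$ deterministic. The sequence $U(k)$ may depend on $N$ but not on $M$. Put
$$\bar X_N=X_N/M,\qquad f_N(x)=EF_N(x,U(0)).$$

Fix $T>0$ and time scales $\delta_N>0$, and define
$$dt_N=\delta_N/M,\qquad K_N=\lfloor T/dt_N\rfloor,\qquad \tau_N=T/\delta_N.$$
Thus $K_N\le\tau_NM$. We write $|\cdot|$ for the maximum norm on $\mathbb R^N$, and $\|y\|=\max_k|y(k)|$ for finite sequences in $\mathbb R^N$.

Let $z:[0,T]\times\mathcal D\to\mathbb R$ solve the PDE $\dot z=f(s,z,\nabla z,\nabla^2z)$ with its boundary condition, and let $z$ be continuously differentiable in $t$. Denote the vector of grid values of $z(t,\cdot)$ by $z^N(t)$, and set $z_N(k)=z^N(k\,dt_N)$. We assume that $\bar X_N(0)\to z_N(0)$ as $M\to\infty$. (In [1] the two are equal.)

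The *residual* of a sequence $y(0),\dots,y(K_N)$ is
$$Ry(k)=\frac{y(k+1)-y(k)}{dt_N}-\frac{f_N(y(k))}{\delta_N},\qquad 0\le k<K_N.$$
As in [1], the *error map* $H_N$ sends an input $u$ to the solution $\varepsilon$ of
$$\varepsilon(k+1)=\varepsilon(k)+\frac{f_N(z_N(k))-f_N(z_N(k)-\varepsilon(k))}{M}+dt_N\,u(k),\qquad\varepsilon(0)=0.\tag{5}$$
Substituting $\varepsilon=z_N-y$ in (5) shows that
$$z_N-y=H_N(Rz_N-Ry)\quad\text{whenever }y(0)=z_N(0).\tag{6}$$

We make three assumptions.

- **(A1) Increments.** For each $N$, the drift $f_N$ is continuous. There is a function $\lambda_N$ with $E\lambda_N(U(0))<\infty$ such that, for each $x$, $|F_N(x,U(0))|\le\lambda_N(U(0))$ a.s.
- **(A2) Consistency.** There are a constant $c$ and positive numbers $\gamma_N\to0$ such that, for large $N$,
$$|f_N(z^N(t))/\delta_N-\dot z^N(t)|\le c\gamma_N\quad\text{for all }t\in[0,T].$$
- **(A3) Stability.** There is a constant $\mu$ such that, for large $N$ and for $M$ large given $N$,
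$$\|H_N(u)\|\le\mu\|u\|\quad\text{whenever }\|u\|\le(c+1)\gamma_N.$$

### B. Convergence of the Noise

Define the accumulated drift of the chain by
$$Y_N(k)=z_N(0)+\frac1M\sum_{j<k}f_N(\bar X_N(j)),\qquad 0\le k\le K_N.\tag{7}$$
We use the Azuma–Hoeffding inequality in the following form [5, Lemma 7]. If a real martingale starts at $0$ and has increments bounded by $d$, then its absolute value reaches $r$ within $m$ steps with probability at most $2e^{-r^2/(2md^2)}$.

**Lemma 1.** *Assume (A1). For each $N$, $\|\bar X_N-Y_N\|\to0$ a.s. as $M\to\infty$.*

*Proof.* We drop the subscript $N$ and write $\lambda_j=\lambda(U(j))$. By (1) and (7), $\bar X-Y=\bar X(0)-z_N(0)+S$, where
$$S(k)=\frac1M\sum_{j<k}\big[F(\bar X(j),U(j))-f(\bar X(j))\big].$$
Since $\bar X(j)$ is independent of $U(j)$, we have $|F(\bar X(j),U(j))|\le\lambda_j$ a.s.

For a positive integer $a$, define $S^a$ in the same way, with $F$ replaced by $F1_{\{\lambda\le a\}}$ and $f$ by the mean of this truncation. Each coordinate of $S^a$ is a martingale with increments bounded by $2a/M$. Hence, for $r>0$,
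$$P\{\|S^a\|\ge r\}\le2N\exp\big(-r^2M/(8a^2\tau)\big).$$
This is summable in $M$, so $\|S^a\|\to0$ a.s. by the Borel–Cantelli lemma.

Let $e_a=E\lambda_01_{\{\lambda_0>a\}}$. By the strong law of large numbers,
$$\|S-S^a\|\le\frac1M\sum_{j<K}\big(\lambda_j1_{\{\lambda_j>a\}}+e_a\big)\longrightarrow2\tau e_a\quad\text{a.s.}$$
Since $e_a\to0$ as $a\to\infty$, the lemma follows. ∎

### C. Convergence to PDE

We can now prove the main theorem.

**Theorem 1.** *Assume (A1)–(A3). There are deterministic numbers $\hat M_N$ such that, a.s., for all sufficiently large $N$ and all $M\ge\hat M_N$,*
$$\|\bar X_N-z_N\|\le\big(1+(c+1)\mu\big)\gamma_N.$$

*Proof.* Fix a large $N$ and let $M\to\infty$. By (7),
$$RY_N(k)=\frac{f_N(\bar X_N(k))-f_N(Y_N(k))}{\delta_N}.$$
The sequence $Y_N$ stays within $\tau_NE\lambda_N(U(0))$ of $z_N(0)$, and $f_N$ is uniformly continuous on bounded sets. So Lemma 1 gives $\|RY_N\|\to0$ a.s.

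The difference quotients of $z^N$ converge uniformly to $\dot z^N$, so (A2) gives $\limsup_M\|Rz_N\|\le c\gamma_N$. Thus, a.s., for all large $M$,
$$\|\bar X_N-Y_N\|\le\gamma_N\quad\text{and}\quad\|Rz_N-RY_N\|\le(c+1)\gamma_N.\tag{8}$$

Choose $\hat M_N$ so that (A3) applies for $M\ge\hat M_N$ and, with probability at least $1-N^{-2}$, (8) holds for every $M\ge\hat M_N$. By the Borel–Cantelli lemma, a.s. this event occurs for all large $N$. On it, (6) and (A3) give
$$\|\bar X_N-z_N\|\le\|\bar X_N-Y_N\|+\|H_N(Rz_N-RY_N)\|\le\gamma_N+\mu(c+1)\gamma_N.\qquad∎$$

In particular, the error is $O(\max\{\gamma_N,dt_N\})$ a.s., which is the conclusion of [1, Theorem 1]. The bound holds simultaneously for all $M\ge\hat M_N$.

### D. Convergence of Continuous-time-space Extension

Assign to each $s\in\mathcal D$ a grid point $v_N(n_N(s))$ at distance $O(ds_N)$, uniformly in $s$. Define the piecewise-constant extension
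$$X_{pN}(t,s)=\bar X_N\big(\lfloor t/dt_N\rfloor,\,n_N(s)\big).$$
The next result corresponds to [1, Theorem 2], whose proof also uses the Lipschitz continuity of $z$.

**Theorem 2.** *Assume (A1)–(A3), and let $z$ be Lipschitz on $[0,T]\times\mathcal D$. Then, a.s., uniformly in $M\ge\hat M_N$,*
$$\sup_{[0,T]\times\mathcal D}|X_{pN}-z|=O(\max\{\gamma_N,dt_N,ds_N\}).$$

*Proof.* The value $z(t,s)$ differs from $z_N(\lfloor t/dt_N\rfloor,n_N(s))$ by $O(dt_N+ds_N)$. Apply Theorem 1. ∎

### E. Comparison with the Original Assumptions

Theorems 1 and 2 do not depend on this subsection. Here we explain which hypotheses of [1] have changed and why. Those hypotheses are as follows.

1. The variables $|F_N(x,U(k))|$ are dominated by an identically distributed integrable sequence, and $F_N$ is a.s. continuous in $x$. The drift $f_N$ is $\mathcal C^1$, and $\dot y=f_N(y)$ has unique solutions.
2. Let $w\in\mathcal C^2$, and evaluate $f_N$ at the grid values of $w$. At nodes tending to an interior point, $f_N/\delta_N=f(s,w,\nabla w,\nabla^2w)+O(\gamma_N)$. At nodes tending to the boundary, $f_N/\beta_N=h(s,w,\nabla w,\nabla^2w)+O(\rho_N)$. Here $\delta_N$, $\gamma_N$, $\rho_N$, and $\delta_N/\beta_N$ tend to $0$.
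3. The solution $z$ is $\mathcal C^1$ in $t$, satisfies $h=0$ on the boundary, and agrees with $\bar X_N$ on the grid at time $0$.
4. The numbers $\displaystyle\mu_N=\lim_{\alpha\to0}\ \sup_{0<\|u\|\le\alpha}\|H_N(u)\|/\|u\|$ are bounded.

Item 1 implies (A1): take $\lambda_N$ to be the supremum of $|F_N(x,\cdot)|$ over rational $x$. In item 4, $\mu_N$ is the operator norm of the derivative $DH_N(0)$.

**Proposition 1.** *Items 1–4 do not imply that $\|\bar X_N-z_N\|\to0$, however $M$ is chosen. This remains so if (A2) is added.*

*Proof.* Take the chain (2) and $z=0$. Its increment function is smooth, bounded, and Lipschitz, so item 1 holds. By (3), items 2 and 3 and (A2) hold with $f=h=0$, $\gamma_N=ds$, $\beta_N=1$, and $\rho_N=\delta_N$. Since $Df_N(0)=0$, the map $DH_N(0)$ sends $u$ to the sums $dt\sum_{j<k}u(j)$. Hence $\mu_N\le T$. By (4), the error exceeds $1$. ∎

The gap in [1] is in the proof of Lemma 5. A radius on which $\|H_N(u)\|\le(\mu_N+1)\|u\|$ is chosen for each $N$, and is then treated as independent of $N$. Assumption (A3) asks only for a radius of $(c+1)\gamma_N$.

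Assumption (A2) is equation (29) of [1], where item 2 is applied at all nodes and times with one constant. Item 2 cannot replace it. The constant increment $F_N=\delta_N(1,0,\dots,0)^T$ on the grid of Section II satisfies items 1–4 with $f=h=z=0$, and also (A3). Yet its error at the first node tends to $T$.

We also need $\gamma_N>0$. For increments $\pm1$ with equal probabilities, items 1–4 allow $\gamma_N=0$. The error after one step is then $dt_N/\delta_N$, which is not $O(dt_N)$.

Item 4 does suffice when the nonlinearity is mild. This is a version of a classical principle [8], [9].

**Proposition 2.** *Let $f_N\in\mathcal C^1$, and let $\mu_N\le\bar\mu$ for large $N$ and for $M$ large given $N$. If $Df_N/\delta_N$ is Lipschitz with constant $L_N$ and $L_N\gamma_N\to0$, then (A3) holds with $\mu=2\bar\mu$.*

*Proof.* Let $\|u\|\le(c+1)\gamma_N$ and $\varepsilon=H_N(u)$. Taylor's formula in (5) gives $\varepsilon=DH_N(0)(u+r)$ with $|r(j)|\le L_N|\varepsilon(j)|^2$. In this formula, $\varepsilon(k+1)$ involves only the inputs with $j\le k$. So if $|\varepsilon(j)|\le2\bar\mu\|u\|$ for $j\le k$, then
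$$|\varepsilon(k+1)|\le\bar\mu\big(\|u\|+4\bar\mu^2L_N\|u\|^2\big).$$
This is at most $2\bar\mu\|u\|$ once $4\bar\mu^2(c+1)L_N\gamma_N\le1$. Induction on $k$ completes the proof. ∎

In (2) we have $|\psi''|\le6/ds$, so $L_N\gamma_N$ is bounded. Thus $L_N\gamma_N\to0$ cannot be weakened to boundedness.

Finally, the usual Gronwall argument [4], [5] identifies all cases in which the printed conclusion is true. Let $x_N$ be the noiseless scheme, defined by $x_N(0)=z_N(0)$ and $Rx_N=0$.

**Proposition 3.** *Assume (A1) and $f_N\in\mathcal C^1$. For each $N$, a.s.,*
$$\limsup_{M\to\infty}\|\bar X_N-z_N\|=\limsup_{M\to\infty}\|x_N-z_N\|.$$

*Proof.* The sequences $x_N$ and $Y_N$ lie in a ball independent of $M$. By Lemma 1, $\bar X_N$ eventually lies in a slightly larger ball, on which $f_N$ has some Lipschitz constant $L$. Then
$$|\bar X_N(k)-x_N(k)|\le\|\bar X_N-Y_N\|+\frac LM\sum_{j<k}|\bar X_N(j)-x_N(j)|.$$
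By induction on $k$, $\|\bar X_N-x_N\|\le e^{L\tau_N}\|\bar X_N-Y_N\|$, which tends to $0$ a.s. ∎

Choosing $\hat M_N$ as before, we see that under items 1–4, with $\gamma_N>0$, the chain has error $O(\gamma_N)$ for large $M$ if and only if the noiseless scheme does.

## IV. Application to the Modeling of Large Networks

The network result in [1] is deduced from item 4, so it needs a new proof. In this section we obtain it from Lemma 1 and a comparison argument, under explicit regularity assumptions.

### A. Network Model

We recall the model of [1], [11]. Let $\mathcal D=[0,1]$, $ds=1/(N+1)$, $v(n)=n\,ds$, and $\delta_N=ds^2$. Nodes $1,\dots,N$ hold queues of lengths $X_N(k,n)$, and nodes $0$ and $N+1$ are silent sinks.

In each slot, independently, node $n$ transmits with probability $X_N(k,n)/M$, clipped to $[0,1]$. It addresses its right or left neighbor with probabilities
$$P_r(n)=(b+ds\,c_r)(v(n)),\qquad P_l(n)=(b+ds\,c_l)(v(n)),$$
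which we assume are nonnegative with sum at most $1$. A message moves if the addressee and the addressee's other neighbor are both silent. Node $n$ also receives an independent Poisson number of new messages with mean $g_p(v(n))\,ds^2$. We start from $X_N(0)=\lfloor Mz_N(0)\rfloor$.

The queues stay nonnegative. Each increment is bounded by $1$ plus the largest arrival count, so (A1) holds. For $x\in[0,1]^N$, padded with zeros, $f_N(x)_n=\Phi_n(x)$, where
$$\Phi_n(x)=J_{n-1}(x)-J_n(x)+g_p(v(n))\,ds^2,$$
$$J_n(x)=P_r(n)x_n(1-x_{n+1})(1-x_{n+2})-P_l(n+1)x_{n+1}(1-x_n)(1-x_{n-1}).$$
We regard $\Phi_n$ as a polynomial in $x_{n-2},\dots,x_{n+2}$.

### B. Continuum Model in One Dimension

In divergence form, the PDE of [1] is
$$\dot z=\partial_sq[z]+g_p,\qquad z(t,0)=z(t,1)=0,\tag{9}$$
where
$$q[w]=b(1-w)(1+3w)w_s+(b_s+c_l-c_r)\,w(1-w)^2.$$

**Proposition 4.** *Let $b\in\mathcal C^3$ be positive, and let $c_l,c_r\in\mathcal C^2$. Let $z\in\mathcal C^3([0,T]\times\mathcal D)$ solve (9), with $0\le z<1$. There are a constant $C$ and deterministic numbers $\hat M_N$ such that, a.s., for all large $N$ and all $M\ge\hat M_N$,*
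$$\|\bar X_N-z_N\|\le C\,ds.$$

*Proof.* Extend $z(t,\cdot)$ slightly beyond $\mathcal D$ by its cubic Taylor polynomials at the endpoints. We sample functions at $v(-1),\dots,v(N+2)$. All constants below are independent of $N$ and $M$, and we write $dt=dt_N$.

*1) Expansion.* Let $w=z(t,\cdot)+\theta$ with $|\theta|\le1$. Then $J_n(w)=j(v(n)+ds/2,\,ds)$, where
$$\begin{aligned}j(s,r)={}&\big[(b+rc_r)w\big](s-\tfrac r2)\,\big(1-w(s+\tfrac r2)\big)\big(1-w(s+\tfrac{3r}2)\big)\\&-\big[(b+rc_l)w\big](s+\tfrac r2)\,\big(1-w(s-\tfrac r2)\big)\big(1-w(s-\tfrac{3r}2)\big).\end{aligned}$$
Direct differentiation gives $j(s,0)=0$ and $\partial_rj(s,0)=-q[w](s)$. By the smoothness assumptions, $\partial_sj(s,r)=-r\,\partial_sq[w](s)+O(r^2)$.

Integrate this over $|s-v(n)|\le ds/2$ with $r=ds$. Since $\partial_sq[w]$ is Lipschitz in $s$ and equals $\partial_sq[z]+O(|\theta|)$, equation (9) yields
$$|\Phi_n(w)/ds^2-\dot z(t,v(n))|\le C_1(ds+|\theta|),\qquad1\le n\le N.\tag{10}$$

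*2) Monotonicity.* There are $\eta\in(0,1-\max z)$ and $L$ with the following property for large $N$. Suppose that entries $n-2,\dots,n+2$ of $x$ and $y$ lie within $\eta$ of $\zeta=z(t,v(n))$, and that $x_n\ge0$. Then
$$\Phi_n(x)-\Phi_n(y)=\sum_{|m-n|\le2}a_m(x_m-y_m),\quad\text{with }|a_n|\le L\text{ and }a_m\ge0\text{ for }m\ne n.\tag{11}$$

To see this, note that $\Phi_n$ is affine in each entry, with bounded slopes. Change the entries from $x$ to $y$ one at a time, beginning with $n\pm2$. These two slopes are $P_l(n)x_n(1-x_{n-1})$ and $P_r(n)x_n(1-x_{n+1})$, which are nonnegative. At any intermediate point $\xi$, the slope in entry $n-1$ is
$$P_r(n-1)(1-\xi_n)(1-\xi_{n+1})+P_l(n)\xi_n(1-\xi_{n-2})-P_l(n+1)\xi_{n+1}(1-\xi_n).$$
This equals $b(v(n))(1-\zeta)^2+O(\eta+ds)$, so it is positive for small $\eta$ and large $N$. Entry $n+1$ is symmetric.

*3) Comparison.* Put $\sigma=ds^3$. By Lemma 1 and the Borel–Cantelli lemma, there are $\hat M_N\ge L$ such that, a.s., $\|\bar X_N-Y_N\|\le\sigma$ for all large $N$ and all $M\ge\hat M_N$.

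Since $z$ vanishes on the boundary, there is $C_0\ge1$ with $|z|\le C_0\,ds$ at the four sample points with indices outside $1,\dots,N$. Set
$$C_2=3C_1+2L+1,\qquad\theta_k=C_0\,ds\,(1+C_2dt)^k\le C_0e^{C_2T}ds.$$
We show by induction that $|Y_N(k)-z_N(k)|\le\theta_k$. This is clear for $k=0$.

Assume it for some $k<K_N$. Let $x=\bar X_N(k)$, padded with zeros, and let $w^\pm=z(k\,dt,\cdot)\pm(\theta_k+\sigma)$. Then $w^-\le x\le w^+$ at every sample point. For large $N$, it follows that $x$ has entries in $[0,1]$ and that (11) applies with $y=w^\pm$.

Fix $n$, and let $d=z_N(k,n)+\theta_k-Y_N(k,n)\ge0$. Then $0\le w_n^+-x_n\le d+2\sigma$, so (11) gives
$$\Phi_n(x)\le\Phi_n(w^+)+L(d+2\sigma).$$
Using $M\ge L$, then (10), and finally $\sigma\le ds\le\theta_k$, we obtain
$$\begin{aligned}Y_N(k+1,n)&=z_N(k,n)+\theta_k-d+\Phi_n(x)/M\\&\le z_N(k,n)+\theta_k+\big(\Phi_n(w^+)+2L\sigma\big)/M\\&\le z_N(k,n)+\theta_k+dt\big[\dot z(k\,dt,v(n))+C_1(ds+\theta_k+\sigma)+2L\,ds\big]\\&\le z_N(k+1,n)+(1+C_2dt)\theta_k.\end{aligned}$$
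In the last line, the Taylor remainder in time is $O(dt^2)$, which is at most $dt\,ds$ for large $N$.

The same calculation with $w^-$ and $d=Y_N(k,n)-z_N(k,n)+\theta_k$ gives the lower bound. This completes the induction, and $\|\bar X_N-z_N\|\le(C_0e^{C_2T}+1)\,ds$. ∎

This is the rate claimed in [1, Proposition 1], under stronger assumptions on $z$ and the coefficients than are listed there. The argument of Theorem 2 gives the same rate for $X_{pN}$.

## V. Conclusion and Future Work

The main theorem of [1] is false under its printed hypotheses. It becomes true, with the stated rate, once uniform consistency at a positive rate and stability at that scale are assumed. Its proof then consists of a martingale estimate and one use of the stability inequality.

We have not sought the smallest thresholds $\hat M_N$. We have also not treated the two-dimensional network of [1], or solutions that reach the saturation level $z=1$, where the positive slope used in (11) degenerates.
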